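# The polynomial-time limit of error density estimation in sparse linear models with Gaussian design, under the LWE assumption

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately the error density $f$ of a sparse linear model can be estimated in polynomial time. The design is standard Gaussian, the sparsity is $s\asymp n^\gamma$ with $0<\gamma<1$, the dimension is polynomial in $n$, and the loss is $L_1$. For densities with exponential tails and a locally $\alpha$-Hölder logarithm, $0<\alpha\le1$, exhaustive search attains $r_n=n^{-\alpha/(2\alpha+1)}+\sqrt{s/n}$ up to logarithms. We identify, density by density, an additional bias paid by efficient estimators. It is determined by the Fisher information of the Gaussian smoothings of $f$. A multiscale refitting estimator attains this bound. Under the learning with errors (LWE) assumption, no efficient estimator improves on it in a two-point sense, up to a factor $n^\varepsilon$ in $s$ and a perturbation of $f$ of order $n^\varepsilon r_n$. The reduction allows a general smooth density to carry fine structure that need not be periodic. Under the same assumption, the polynomial-time minimax exponent is $\min\{\alpha/(2\alpha+1),\alpha(1-\gamma)/2\}$, and certain two-component normal scale mixtures cannot be told from normal errors.

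**Keywords** Sparse linear model · Error density · Refitting · Smoothed Fisher information · Computational lower bound · Learning with errors

## 1 Introduction

The error density of a regression model enters prediction intervals, model checks and the standard errors of robust estimators. It is usually estimated by smoothing residuals. With few covariates little is lost by doing so; see Chai and Li (1993) for linear models and Efromovich (2005) for nonparametric regression. With many covariates the residuals are systematically distorted (Mammen 1996; El Karoui and Purdom 2018).

Zou and Cui (2020) treated sparse models with more variables than observations, combining a kernel estimator with the refitted cross-validation of Fan et al. (2012). For a Lipschitz density, bounded covariates, sure screening and $s=O(n^\gamma)$, they report the uniform rate $n^{-1/3}+n^{-(1-\gamma)/2}$ up to logarithms. The second term is the distance between residuals and errors. This leaves open when a feasible procedure can recover details of $f$ finer than the error of its first fit.

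There is a natural candidate answer. Under Gaussian design, a fit with coefficient error $h$ has new residuals with density $f_h=f*N(0,h^2)$. Refitting with the score of $f_h$ gives squared error about $s/\{nI(f_h)\}$, where $I$ is Fisher information. Repeated refitting therefore helps until
$$nh^2I(f_h)\approx s. \tag{1}$$
This equation appears in optimal M-estimation (Bean et al. 2013), and related recursions limit first-order methods (Celentano et al. 2020). Smoothed Fisher information also governs finite-sample location estimation (Gupta et al. 2022).

We show that, under Gaussian design and the LWE assumption, a tolerant version of (1) limits *all* efficient estimators of the error density. Theorem 1 says that structure finer than this scale is computationally invisible, whatever its shape, if it is separated in frequency from the smooth part and removes only a small fraction of the density at each point. Theorems 2 and 3 turn this into lower and upper bounds for each density in a log-Hölder class. They match up to a factor $n^\varepsilon$ in $s$ and a small perturbation of the density. Theorem 4 shows that exhaustive search faces no such obstruction.

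The closest lower bounds that we know concern particular error laws and statistical query algorithms. Diakonikolas et al. (2025) treat discrete Gaussian errors. Compton and Schramm (2026) treat normal errors mixed with an atom, and also give a multiscale algorithm for the coefficients under symmetric unimodal errors. Reductions from lattice problems cover all efficient algorithms, but the known ones for Gaussian covariates produce periodic structure (Bruna et al. 2021; Gupte et al. 2022; Diakonikolas et al. 2023).

Two tools let us handle general densities. Lemma 1 extracts from a *non-Gaussian* error vector a Gaussian component along the design, almost as large as the Cramér–Rao bound allows. For Gaussian errors such a decomposition is linear algebra, and Brakerski and Döttling (2020) use it for LWE. Lemma 3 writes general fine structure, locally, as an average of periodic densities with random periods.

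Section 2 defines the estimators, and Section 3 states the conditions and results. Section 4 gives two examples. The proofs are in Section 5.

## 2 Methodology for error density estimation

We observe independent pairs satisfying
$$Y_i=X_i^{\mathrm T}\beta+e_i,\qquad i=1,\dots,n,$$
where $X_i\in\mathbb R^p$ and $e_i$ is independent of $X_i$ with density $f$. Let $\varphi_t$ be the $N(0,t^2)$ density and $\varphi=\varphi_1$. Write $f_t=P_tf=f*\varphi_t$, $I(f)=\int (f')^2/f$, and $|\cdot|$ for the Euclidean norm. For a smoothness $\alpha\in(0,1]$ and a small fixed $\varepsilon>0$, put
$$h_0=n^{-1/(2\alpha+1)},\qquad r_n=h_0^\alpha+\sqrt{s/n},\qquad \bar r_n=n^\varepsilon r_n.$$

Call a scale $h\in(0,1]$ **$t$-blocked** for $f$ if there is $H\in[h,1]$ with
$$\|f_h-f_H\|_1\le\bar r_n,\qquad nh^2I(f_H)\le t. \tag{2}$$
Taking $H=h$ and $t=s$ recovers (1). Allowing $H>h$ discards features too weak to be estimated. Define
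$$b_f(t)=\sup\{\|f-f_h\|_1:\ h\text{ is }t\text{-blocked for }f\},$$
with $\sup\emptyset=0$. This is the amount of $f$ lying beyond a blocked scale.

**The multiscale refitting estimator.** Split the sample into $O(\log n)$ blocks of size $m\asymp n/\log n$. Let $\tilde\beta$ be the Lasso on the first block, with penalty $(\log n)/\sqrt m$, and set $D=n^{\varepsilon/4}\sqrt{s/n}$. Below, $\hat e_i=Y_i-X_i^{\mathrm T}\tilde\beta$ uses the current $\tilde\beta$. For $H=1/4,1/8,\dots$, as long as $H\ge\max(D,h_0)$, do the following.

1. On a new block, compute $\hat g=m^{-1}\sum_i\varphi_H(\cdot-\hat e_i)$. Let $\xi$ be $-H\hat g'/\hat g$ truncated to $[-\log n,\log n]$.
2. On another new block, with artificial independent $Z_i\sim N(0,1)$, compute
$$\hat J=\frac1m\sum_iZ_i\,\xi(\hat e_i+HZ_i),\qquad \hat U=\frac1m\sum_iX_i\,\xi(\hat e_i+HZ_i).$$
3. If $\hat J\ge n^\varepsilon r_n^2$, replace $\tilde\beta$ by $\tilde\beta+H\hat U/\hat J$, keeping only the $s$ entries largest in absolute value, and set $D=n^{\varepsilon/4}H\{s/(n\hat J)\}^{1/2}$. Otherwise change nothing.

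The estimator $\hat f_n$ is the Gaussian kernel estimator of the residuals in a final block, with bandwidth twice the last $H$ used. It runs in polynomial time.

**The exhaustive estimator.** Compute the Lasso $\tilde\beta$ on half of the sample. Let $\mathcal N$ be a smallest $n^{-4}$-net of the $s$-sparse vectors within distance one of $\tilde\beta$. On the other half, let $\hat f_b$ be the Gaussian kernel estimator of the residuals $Y_i-X_i^{\mathrm T}b$, with bandwidth $h_0$. Let $\hat b\in\mathcal N$ minimize
$$\Gamma(b)=\max_{b'\in(\mathcal N+\mathcal N)/2}\big\|\hat f_{b'}-P_{|b-b'|}\hat f_b\big\|_1,$$
and put $\check f_n=\hat f_{\hat b}$. This rule resembles the pairwise comparisons of Goldenshluger and Lepski (2011).

## 3 The asymptotics for efficient and unrestricted estimators

A procedure is *efficient* if it is computed by randomized circuits of size polynomial in $n$, with real inputs read to polynomially many bits. An efficient density estimator returns a circuit evaluating its estimate. Two sequences of laws are *indistinguishable* if the acceptance probabilities of every efficient test differ by $o(1)$. We use the following conditions.

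- $\mathbf C_0$. $X_i\sim N(0,I_p)$. The vector $\beta$ has at most $s$ nonzero entries and $|\beta|\le n$. Here $s\asymp n^\gamma$, $0<\gamma<1$, and $s\le p\le n^{O(1)}$.
- $\mathbf C_1$. $f$ belongs to the class $\mathcal F(\alpha,L)$ of positive densities satisfying, for all $x$ and $|y|\le1$,
$$f(x)\le Le^{-|x|/L},\qquad |\log f(x+y)-\log f(x)|\le L(1+|x|)|y|^\alpha.$$
- $\mathbf C_2$ (LWE). For every $c>0$ there are a polynomially bounded modulus $q=q(d)\ge d^{c+1}$ and an integer noise $\zeta$, with $P(|\zeta|>qd^{-c})$ smaller than every inverse power of $d$, such that the following holds. Let $w$ be uniform on $\{\pm1\}^d$. Polynomial-size circuits cannot distinguish polynomially many pairs $(t,t^{\mathrm T}w+\zeta\bmod q)$, with $t$ uniform on $\mathbb Z_q^d$, from uniform pairs.

**Remark 1** Condition $\mathbf C_2$ follows from the standard nonuniform LWE assumption with polynomial modulus and inverse-polynomial noise rate (Regev 2009; Micciancio 2018). It is used only for lower bounds. Condition $\mathbf C_1$ covers normal, logistic and Laplace densities, and their tilts by bounded Hölder functions. We do not require $Ee_i=0$, because the design is centered.

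Let $Q_f$ be the law of the sample when the first $s$ coefficients are independent $N(0,1)$ and the others vanish. Our computational lower bounds hold under such laws, so they persist when the support is known.

**Theorem 1** *Assume $\mathbf C_0$ and $\mathbf C_2$, and fix $0<\varepsilon\le\gamma$ and $C\ge1$. For each $n$, let $h\ge n^{-C}$, let $g_0$ be a density with second moment at most $C$, and let $\psi$ be a real function. Suppose that*

*(i) $nh^2I(g_0)\le sn^{-\varepsilon}$;*

*(ii) $\psi\ge-n^{-\varepsilon}$ and $\|\psi*\varphi_h\|_\infty\le n^{-2}$;*

*(iii) $\|\psi\|_\infty\le n^C$, and $|\psi(x)-\psi(y)|\le n^C|x-y|^{1/C}$ for $|x-y|\le1$.*

*Put $g=g_0*\varphi_{hn^{\varepsilon/4}}$, and let $g^\sharp$ be the density proportional to $g(1+\psi)$. Then $Q_g$ and $Q_{g^\sharp}$ are indistinguishable.*

**Theorem 2** *Assume $\mathbf C_0$–$\mathbf C_2$ and fix a sufficiently small $\varepsilon>0$. For every $f\in\mathcal F(\alpha,L)$, possibly depending on $n$, and every $sn^{-\varepsilon}$-blocked scale $h$, there are densities with*
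$$\|f^\sharp-f\|_1\le C\bar r_n,\qquad \|f^\flat-f_h\|_1\le C\bar r_n,$$
*such that $Q_{f^\sharp}$ and $Q_{f^\flat}$ are indistinguishable. For a suitable such $h$, every efficient estimator has $L_1$ error at least*
$$\tfrac13\,b_f(sn^{-\varepsilon})-C\bar r_n$$
*with probability at least $1/2-o(1)$ under one of these two laws.*

**Theorem 3** *Assume $\mathbf C_0$ and $\mathbf C_1$, and fix a sufficiently small $\varepsilon>0$. With probability tending to one, uniformly in $f$ and $\beta$,*
$$\|\hat f_n-f\|_1\le b_f(sn^{\varepsilon})+C\bar r_n.$$

**Theorem 4** *Assume $\mathbf C_0$. With probability tending to one, uniformly in $\beta$ and in densities $f$ with second moment bounded by a fixed constant,*
$$\|\check f_n-f\|_1\le\|f_{h_0}-f\|_1+Cr_n\sqrt{\log n}.$$
*Under $\mathbf C_1$ the right side is $O(r_n\sqrt{\log n})$.*

**Remark 2** Theorem 2 concerns a density near $f$, which need not belong to $\mathcal F(\alpha,L)$; it does not assert hardness at $f$ itself. The two densities that we construct have bounded second moments, so by Theorem 4 the exhaustive estimator has error $O(\bar r_n)$ under both. The term $b_f$ is thus a cost of computation.

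Say that an estimator attains the exponent $\kappa$ if $P(\|\hat f-f\|_1>n^{-\kappa})\to0$ uniformly under $\mathbf C_0$ and $\mathbf C_1$.

**Corollary 1** *Assume $\mathbf C_0$–$\mathbf C_2$ with $L\ge10$. The supremum of the exponents attained by efficient estimators is*
$$\min\Big\{\frac{\alpha}{2\alpha+1},\ \frac{\alpha(1-\gamma)}2\Big\}.$$
*For unrestricted estimators it is at least $\min\{\alpha/(2\alpha+1),(1-\gamma)/2\}$. This is strictly larger when $\alpha<1$ and $\gamma>(2\alpha-1)/(2\alpha+1)$.*

At $\alpha=1$ the efficient exponent changes form at $\gamma=1/3$, the transition reported by Zou and Cui (2020) for uniform loss.

**Corollary 2** *Assume $\mathbf C_0$ and $\mathbf C_2$. Fix $\varepsilon>0$ and $C\ge2$, and let*
$$f=(1-\mu)\varphi+\mu\varphi_{n^{-C}},\qquad n\mu\le(sn)^{1/4}n^{-\varepsilon}.$$
*Then $Q_f$ and $Q_\varphi$ are indistinguishable. If also $n\mu\to\infty$, every efficient estimator $\hat\beta$ satisfies $Q_f(|\hat\beta-\beta|\le n^{-2})\to0$.*

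**Remark 3** Compton and Schramm (2026) conjecture that recovery is hard when $n\mu\ll s^{3/4}n^{1/4}$ and the second component is an atom. Corollary 2 proves hardness with the conjectured power of $n$. It has a smaller power of $s$ and requires inverse-polynomial noise in that component.

## 4 Two examples

**Example 1** Let $\alpha<1$, let $c>0$ be small, and take
$$f(x)\propto\varphi(x)\Big\{1+c\sum_{j\ge0}2^{-j\alpha}\cos(2^jx)\Big\}.$$
Its Fourier transform at $2^j$ is at least a constant times $2^{-j\alpha}$. Suppose (2) holds and choose $2^j\asymp1/h$. If $H>2h$, this frequency gives $\|f_h-f_H\|_1\ge c'h^\alpha$. If $H\le2h$, it gives $h\sqrt{I(f_H)}\ge h\|f_H'\|_1\ge c'h^\alpha$. Hence $b_f(sn^\varepsilon)=O(\bar r_n)$, and $\hat f_n$ has error $O(\bar r_n)$.

In comparison, Gaussian smoothing of new residuals from one fit with coefficient error of order $\sqrt{s/n}$ has bias at least of order $(s/n)^{\alpha/2}$, by the same Fourier calculation.

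**Example 2** Now keep a single frequency. Let $\alpha\le1$, $\omega=n^\varepsilon\sqrt{n/s}$, $\psi(x)=\omega^{-\alpha}\cos(\omega x)$ and $f\propto\varphi(1+\psi)$. For large $n$, both $f$ and $\varphi$ belong to $\mathcal F(\alpha,10)$, and $\|f-\varphi\|_1\asymp\omega^{-\alpha}$.

For small $\varepsilon$, Theorem 1 applies with $h=(\log n)/\omega$ and the normal $g_0$ for which $g=\varphi$. Under $\mathbf C_2$, therefore, $Q_f$ and $Q_\varphi$ are indistinguishable. Removing the intermediate frequencies has made the density simpler but harder to estimate.

## 5 Appendix: Proofs of main results

We write $\lesssim$ for inequality up to a constant times a power of $\log n$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, and "whp" means with probability tending to one.

For a density $u$, the function $t\mapsto I(u_t)$ is nonincreasing, and
$$I(u_t)\le t^{-2},\qquad I(u)\ge1/\operatorname{Var}(u),\qquad \|u_t-u\|_1\le t\|u'\|_1\le t\sqrt{I(u)}. \tag{3}$$
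Condition $\mathbf C_1$ gives $|f(x+y)-f(x)|\le C(1+|x|)e^{-|x|/L}|y|^\alpha$ for $|y|\le1$, so
$$\|f_t-f\|_1\le Ct^\alpha. \tag{4}$$
For a Gaussian kernel estimator with bandwidth $h\le1$, based on $m$ independent observations with bounded second moment, Cauchy–Schwarz with weight $1+x^2$ gives
$$E\|\hat f-E\hat f\|_1\le C(mh)^{-1/2}. \tag{5}$$

We also use the standard Lasso bound (Wainwright 2019, Theorems 7.13 and 7.16). If $m\ge Cs\log p$, then whp under Gaussian design, any penalty $\lambda\ge2\|X^{\mathrm T}e\|_\infty/m$ gives error at most $C\sqrt s\,\lambda$. Conditioning on $e$ shows that our penalty qualifies whp when the errors have bounded second moment.

**Lemma 1** *Fix $\varepsilon'>0$ and an integer $K\ge1$. Let $s\le n$, $0<\rho\le\tau$ and $u=g_0*\varphi_\tau$, where $n\tau^2I(g_0)\le sn^{-\varepsilon'}$. Let $X$ be a standard Gaussian $n\times s$ matrix, $e\sim u^{\otimes n}$ and $\theta\sim N(0,\rho^2I_s/s)$, all independent. There is a vector $v(X,e)$ such that*
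$$d_{\rm TV}\{(X,\ e+Xv-X\theta),\ (X,e)\}\le C\sqrt s\,(\rho/\tau)^{2K}.$$
*Its entries are polynomials of bounded degree in the $X_{ij}$ and in derivatives of $\log u$ of bounded order at the $e_i$. The bounds depend only on $K$ and $\varepsilon'$.*

*Proof.* The construction expands, backwards in time, the transport map of the heat flow (see Kim and Milman 2012 for that map). Rescale so that $\tau=1$, and put $T=\rho^2$. Let $x=X/\sqrt s$ have rows $x_i$, and set
$$\ell=\log u,\qquad V=\sum_i\ell(e_i),\qquad \partial_j=\sum_ix_{ij}\frac{\partial}{\partial e_i}\quad(j\le s).$$
Gradients below refer to these commuting operators.

*Step 1: construction.* For a vector field $v$ and a matrix field $A$, write
$$(\nabla v)_{jl}=\partial_lv_j,\qquad (\mathcal DA)_j=\sum_l(\partial_lA_{lj}+A_{lj}\partial_lV).$$
Starting from $A_0=I_s$, define
$$v_k=\frac{\mathcal DA_{k-1}}{2k},\qquad A_k=-\sum_{j=1}^k(\nabla v_j)A_{k-j},\qquad 1\le k\le K.$$
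Put $v(t)=\sum_{k=1}^Kt^kv_k$, $A(t)=\sum_{k=0}^Kt^kA_k$ and $M(t)=I_s+\nabla v(t)$. Then
$$\dot v-\tfrac12\mathcal DA=-\tfrac12t^K\mathcal DA_K,\qquad I_s-MA=-\sum_{\substack{j,k\le K\\ j+k>K}}t^{j+k}(\nabla v_j)A_k. \tag{6}$$

Fix $X$ and a continuous $F$ with $|F|\le1$. For $N\sim N(0,I_s)$, let $F_t(e)=E_NF(e+\sqrt t\,xN)$. Gaussian integration by parts and Bessel's inequality give $|\nabla F_t|\le t^{-1/2}$ and $\|\nabla^2F_t\|_{\rm F}\le\sqrt2/t$.

Put $\Phi=e+xv(t)$ and $G(t)=E_eF_t(\Phi)$. The chain rule and integration by parts against $u^{\otimes n}$ give
$$E_e\operatorname{tr}\{\nabla^2F_t(\Phi)MA\}=-E_e\{\nabla F_t(\Phi)^{\mathrm T}\mathcal DA\}.$$
All terms are integrable by Step 2. Consequently,
$$G'(t)=E_e\{\nabla F_t(\Phi)^{\mathrm T}(\dot v-\tfrac12\mathcal DA)\}+\tfrac12E_e\operatorname{tr}\{\nabla^2F_t(\Phi)(I_s-MA)\}.$$
Using (6) and integrating over $0<t\le T$,
$$|G(T)-G(0)|\le CT^K\Big(E_e|\mathcal DA_K|+\sum_{1\le j,k\le K}E_e\|(\nabla v_j)A_k\|_{\rm F}\Big). \tag{7}$$
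The supremum of the left side over $F$ controls the required total variation distance given $X$, with $v=v(T)/\sqrt s$. It remains to show that each norm in (7) has second moment $O(s)$ over $(X,e)$.

*Step 2: moments of the derivatives of $\ell$.* Write one error as $e_*+Z$, with $e_*\sim g_0$ and $Z\sim N(0,1)$. Let $y_j=u^{(j)}/u$, evaluated at this error. In terms of Hermite polynomials,
$$y_j=\pm E\{\mathrm{He}_j(Z)\mid e_*+Z\}=\pm E\{(g_0'/g_0)(e_*)\,\mathrm{He}_{j-1}(Z)\mid e_*+Z\}.$$
Thus $Ey_j=0$, each moment of $y_j$ is bounded, and $Ey_j^2\le C(s/n)n^{-\varepsilon'}$.

For $k\ge2$ and small $\eta>0$, Hölder's inequality gives $E|y_j|^k\le C(Ey_j^2)^{1-\eta}\le Cs/n$. Every $\ell^{(j)}$, $j\ge1$, is a polynomial in $y_1,\dots,y_j$ without constant term. Therefore every fixed nonempty product satisfies
$$\Big|E\prod_l\ell^{(j_l)}(e_1)\Big|\le Cs/n. \tag{8}$$

*Step 3: counting.* By induction, each field in (7) is a fixed linear combination of connected contractions of the tensors
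$$\nabla^kV=\sum_i\ell^{(k)}(e_i)x_i^{\otimes k},$$
with one or two free indices. Indeed, $\nabla$ adds a free index to a tensor and matrix multiplication joins two contractions. The operator $\mathcal D$ joins a free index to an existing tensor or to a new copy of $\nabla V$.

The squared norm of such a contraction has the form
$$\sum_{i:\mathcal V\to\{1,\dots,n\}}\ \prod_{a\in\mathcal V}\ell^{(\deg a)}(e_{i_a})\prod_{ab\in\mathcal E}x_{i_a}^{\mathrm T}x_{i_b},$$
where $(\mathcal V,\mathcal E)$ is a connected multigraph of bounded size, with loops allowed. Group the terms by which indices coincide. A pattern with $k$ distinct indices has at most $n^k$ terms. By (8), the first product has expectation $O((s/n)^k)$.

Apply Wick's formula to the second product. Each pairing splits the edges of the connected quotient graph into closed trails, and contributes $s^{\#\text{trails}-|\mathcal E|}$. The trails are edge-disjoint, so they are linearly independent in the cycle space over $\mathbb F_2$. That space has dimension $|\mathcal E|-k+1$. The second product therefore has expectation $O(s^{1-k})$, and each pattern contributes $O(s)$. □

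**Lemma 2** *Let $m\ge0$ have period $a$ and mean one, and let $\sigma\ge a$. Draw $\eta$ from the density $m/a$ on $[0,a)$, and then draw $G\in\eta+a\mathbb Z$ with probabilities proportional to $\varphi_\sigma$. Uniformly in $y$, the density of $G$ is $\varphi_\sigma(y)m(y)\{1+O(e^{-2\pi^2\sigma^2/a^2})\}$.*

*Proof.* The density is $\varphi_\sigma(y)m(y)/\{a\sum_j\varphi_\sigma(y+ja)\}$. Apply Poisson summation to the denominator. □

**Lemma 3** *Let $h\le1$ and $\psi$ be as in Theorem 1. Put $\lambda=n^{\varepsilon/20}$, $a_0=h\lambda$ and $W=h\lambda^4$. Let $a$ have the law $N(a_0,2h^2)$ conditioned on $[a_0/2,2a_0]$. For large $n$ and every $R\in\mathbb R$, there are nonnegative $a$-periodic functions $m_{a,R}$ with mean one such that*
$$\sup_{|x-R|\le W/2}|E_am_{a,R}(x)-1-\psi(x)|\le C\lambda^3n^{-2}.$$
*Their sup norms and Hölder constants are bounded by a fixed power of $n$.*

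*Proof.* Let $\chi=1_{[-W,W]}*\varphi_{\sqrt2h}$ and $\psi_R=\psi\,\chi(\cdot-R)$. Define
$$m_{a,R}(x)=1+\sum_{j\in\mathbb Z}\psi_R(x+ja)-\frac1a\int\psi_R.$$
This function is periodic with mean one, and its regularity follows from (iii). By (ii), $|\int\psi_R|\le2Wn^{-2}$. Also $\sum_j\chi(x+ja-R)\le2W/a+1$. Hence $m_{a,R}\ge1-C\lambda^3n^{-\varepsilon}>0$.

Let $|x-R|\le W/2$. The term $j=0$ equals $\psi(x)$ up to a negligible error, and the terms with $|j|>8\lambda^3$ have negligible sum. For each remaining $j$, removing the conditioning on $a$ costs a negligible amount. The expectation then becomes
$$\int\psi(y)\,\chi(y-R)\,\varphi_{\sqrt2|j|h}(y-x-ja_0)\,dy.$$
The weight multiplying $\psi$ has mass at most one. It is a nonnegative mixture of normal densities with variance $2h^2j^2/(1+j^2)\ge h^2$. By (ii), the integral is at most $n^{-2}$ in absolute value. Summing over $j$ finishes the proof. □

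**Proof of Theorem 1.** Keep the notation of Lemma 3, and set
$$d=\lfloor\lambda^2\rfloor,\qquad \sigma=h\lambda^2,\qquad \rho=2h\lambda^3,\qquad \tau^2=h^2\lambda^{10}-\sigma^2.$$
Let $u=g_0*\varphi_\tau$, so that $g=u*\varphi_\sigma$. For large $n$ we have $d<s$. By (i) and (3), $h\lambda^5\to0$. We map $n$ pairs from $\mathbf C_2$, with $c$ a large constant, to a regression sample.

*Step 1: Gaussian covariates.* The lifting in this step follows Gupte et al. (2022), except that each observation has its own period.

Add an independent uniform $[0,1)$ variable to every coordinate of each pair and divide by $q$. This gives pairs $(t_i,z_i)$ with $t_i$ uniform on $[0,1)^d$. In the LWE case,
$$z_i\equiv t_i^{\mathrm T}w+\zeta_i\pmod1,\qquad \max_i|\zeta_i|\le3d^{-c}\quad\text{whp}.$$
In the uniform case the $z_i$ are uniform and independent of the $t_i$, and we let $w$ be an independent sign vector.

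Draw independent periods $a_i$ as in Lemma 3. Draw $y_i\in t_i+\mathbb Z^d$ with weights $\exp\{-a_i^2|y|^2/(2\sigma^2)\}$, and put $x_i=a_iy_i/\sigma$. Since $\sigma/a_i\ge\lambda/2$, Lemma 2 applies to each coordinate. Up to negligible total variation, the $x_i$ are standard Gaussian and independent of $w$ and the periods.

Draw $\vartheta$ distributed as the norm of $N(0,\rho^2I_s/s)$. Since $\sigma^2d\le\rho^2/4$, the number $\kappa=(\vartheta^2-\sigma^2d)^{1/2}$ is real whp; otherwise set $\kappa=0$. With independent $x_i'\sim N(0,I_{s-d})$ and a uniformly random orthogonal matrix $O$, put
$$X_i=O(x_i,x_i'),\qquad \theta=O(\sigma w,\kappa,0,\dots,0),\qquad Z_i=a_iz_i+\kappa x_{i1}'.$$
Up to $o(1)$ in total variation, $X$, $\theta$ and $(a_i)$ are independent, $X$ is standard Gaussian, and $\theta\sim N(0,\rho^2I_s/s)$. In the LWE case,
$$Z_i\equiv X_i^{\mathrm T}\theta+a_i\zeta_i\pmod{a_i}. \tag{9}$$
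The reduction knows $X$, $a_i$ and $Z_i$, but not $\theta$.

*Step 2: the smooth part.* Draw $\tilde e\sim u^{\otimes n}$ and compute $R=\tilde e+Xv(X,\tilde e)$ from Lemma 1. That lemma applies with $\varepsilon'=\varepsilon/2$, and $(\rho/\tau)^2\le8\lambda^{-4}$. For a large fixed $K$, the unobserved vector $e^0=R-X\theta$ therefore satisfies
$$d_{\rm TV}\{(X,e^0),(X,\tilde e)\}\to0. \tag{10}$$

*Step 3: the fine part.* Draw $\eta_i$ from $m_{a_i,R_i}/a_i$ on $[0,a_i)$. Draw $G_i$ from $\eta_i-R_i+Z_i+a_i\mathbb Z$ with weights $\varphi_\sigma$. With an independent $B\sim N(0,I_s)$, output $X$ and
$$Y=R+G+XB=X(\theta+B)+e,\qquad e=e^0+G.$$
Append $p-s$ independent Gaussian columns to the design.

*Step 4: the law of the output.* Consider the LWE case, and condition on all variables in Steps 1 and 2. By (9) and Lemma 2, the $e_i$ are independent with densities
$$\varphi_\sigma(x-e_i^0)\,m_{a_i,R_i}(x-a_i\zeta_i),$$
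up to negligible relative error. If $c$ is large enough, deleting the shift $a_i\zeta_i$ changes $m_{a_i,R_i}$ by at most $n^{-2}$.

After this deletion we may use the independent variables of Step 1 and average over the periods. Whp $\max_i|X_i^{\mathrm T}\theta|\le W/4$, and the region $|x-e_i^0|>W/4$ has negligible mass. By Lemma 3, given $(X,\theta,R)$, the errors are independent with densities within $o(1/n)$ in $L_1$ of
$$k(e_i^0,x)=\varphi_\sigma(x-e_i^0)\{1+\psi(x)\}.$$
This kernel depends only on $e_i^0$ and has mass $1+O(n^{-2})$. Moreover $\int u(y)k(y,x)\,dy=g(x)\{1+\psi(x)\}$. By (10), $(X,e)$ is within $o(1)$ of a Gaussian design with independent $g^\sharp$ errors.

Replacing $\theta+B$ by $B$ costs at most $E|\theta|=o(1)$ in total variation. The output is thus within $o(1)$ of $Q_{g^\sharp}$.

In the uniform case, the cosets in Step 3 are uniform and independent given $(X,\theta,R)$ and the periods. The same argument with $m\equiv1$ shows that the output is within $o(1)$ of $Q_g$.

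*Step 5: circuit size.* Whp all arguments lie in an interval of polynomial length, and each $u(\tilde e_i)$ is at least an inverse power of $n$. On these ranges, $u$, $\psi$ and the required derivatives of $\log u$ have polynomial-size tables of any inverse-polynomial precision. We include the tables in the circuit.

Errors in the tables for $u$ and $\psi$ have inverse-polynomial cost in total variation. An error $\delta$ in $v$ costs at most $\sqrt s\,|\delta|/\rho$ in (10), because it shifts the Gaussian vector $\theta$. Sufficient precision makes all these costs $o(1)$. The other operations can be carried out to polynomially many bits. Since $n$ is polynomial in $d$, an efficient test separating $Q_g$ from $Q_{g^\sharp}$ would contradict $\mathbf C_2$. □

**Proof of Theorem 2.** If $\|f-f_h\|_1\le\bar r_n$, take $f^\sharp=f^\flat=f$. Otherwise (4) bounds $h$ below by an inverse power of $n$. Let $H$ be as in (2). By (3), $h\le C\sqrt{s/n}$.

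Fix $0<\varepsilon_1<\min\{\varepsilon/2,\gamma,\alpha(1-\gamma)/2\}$ and a large integer $M$. Put
$$h_1=hn^{\varepsilon/4},\quad \tau=h_1n^{\varepsilon_1/4},\quad g=f_H*\varphi_\tau,\quad \Delta=(1-P_h)^Mf,\quad \psi=\frac{\Delta}{g+n^{-2}}.$$
We check Theorem 1 with $g_0=f_H$, scale $h_1$ and exponent $\varepsilon_1$. Condition (i) follows from (2). Condition (iii) holds because $f$ is bounded and Hölder.

For $|x|\le\log^2n$, condition $\mathbf C_1$ gives $|\Delta(x)|\lesssim h^\alpha f(x)$, up to a negligible term. It also gives $f(x+y)\ge f(x)/2$ for $|y|\le c(\log n)^{-2/\alpha}$, so $f(x)\lesssim g(x)$. Outside this interval, $\Delta$ is negligible both uniformly and in $L_1$. Hence $\|\psi\|_\infty\lesssim h^\alpha$, and $|\psi|\le n^{-\varepsilon_1}$ for large $n$.

Next, differentiate $\varphi_\tau$ in the convolution defining $g$ and split the integral at distance $\tau\log n$. This gives
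$$|g^{(k)}|\le C_k\{(\log n)/\tau\}^k(g+n^{-2}).$$
Thus $\Phi_x(y)=\varphi_{h_1}(x-y)/\{g(y)+n^{-2}\}$ satisfies $\|\Phi_x^{(2M)}\|_\infty\le Cn^2h_1^{-2M-1}$. Since $\|(1-P_h)\Phi\|_\infty\le h^2\|\Phi''\|_\infty/2$,
$$|\psi*\varphi_{h_1}(x)|=\Big|\int f\,(1-P_h)^M\Phi_x\Big|\le Cn^{2-\varepsilon M/2}h_1^{-1}\le n^{-2}$$
for large $M$. This proves (ii).

Take $f^\flat=g$ and $f^\sharp=g^\sharp$. By (2) and (3), $\|g-f_H\|_1\le\sqrt{s/n}$ and $\|g-f_h\|_1\le2\bar r_n$. Also
$$f-\Delta=\sum_{j=1}^Mc_jP_h^{j-1}f_h,\qquad \sum_jc_j=1,$$
with fixed coefficients $c_j$. Each $P_h^{j-1}f_h$ is within $\bar r_n+\sqrt j\,h\sqrt{I(f_H)}\le C\bar r_n$ of $f_H$. Finally, $\|g\psi-\Delta\|_1\lesssim n^{-2}$, and the normalizing constant of $g^\sharp$ is $1+O(n^{-2})$. Therefore $\|f^\sharp-f\|_1\le C\bar r_n$.

For the last assertion, choose $h$ with $\|f-f_h\|_1\ge b_f(sn^{-\varepsilon})-\bar r_n$. Put $\delta=\|f^\sharp-f^\flat\|_1$; we may assume $\delta\ge1/n$. Given an estimate $\hat f$, consider
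$$\int\min\{|\hat f-f^\flat|,\ |f^\sharp-f^\flat|\}.$$
This is at most $\delta/3$ if $\|\hat f-f^\flat\|_1\le\delta/3$, and at least $2\delta/3$ if $\|\hat f-f^\sharp\|_1\le\delta/3$. Importance sampling from $(f^\sharp+f^\flat)/2$ has weights at most two, so $n^3$ draws evaluate it with error $o_P(\delta)$. Indistinguishability then forces the two success probabilities to sum to at most $1+o(1)$. □

**Proof of Theorem 3.** We show by induction that $|\tilde\beta-\beta|\le D$ whp. This holds initially by the Lasso bound. At scale $H$, condition on the past and write $\delta=\beta-\tilde\beta$, so $|\delta|\le H$. The variable $\hat e+HZ$ has density $g=f_{(H^2+|\delta|^2)^{1/2}}$. Put
$$S=-Hg'/g=E(Z\mid\hat e+HZ=\cdot),\qquad J=\int S^2g\ge H^2I(f_{2H}).$$

*The score.* Both $\hat g(x)$ and $H\hat g'(x)$ are unbiased, with variance at most $g(x)/(mH)$. Where $|S|\le\log n$, treating the cases $\hat g\ge g/2$ and $\hat g<g/2$ separately gives
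$$|\xi-S|\le4\{H|\hat g'-g'|+|\hat g-g|\log n\}/g.$$
There $gE(\xi-S)^2\lesssim\min\{(mH)^{-1},g\}$. The region $|S|>\log n$ contributes negligibly, because $S$ is a conditional expectation of a standard normal variable. Exponential tails now yield
$$E\int(\xi-S)^2g\lesssim(nH)^{-1}\le r_n^2.$$
By Markov's inequality, whp $\int(\xi-S)^2g\le\eta:=n^{\varepsilon/2}r_n^2$ at all $O(\log n)$ scales.

*The update.* Given $\xi$, let $A=E\hat J=\int S\xi g$, so that $|A-J|\le\sqrt{J\eta}$. Gaussian regression gives $E\hat U=A\delta/H$. Truncate the Gaussian coordinates at $\log n$ and apply Bernstein's inequality. Apart from a negligible probability,
$$|\hat J-A|+\|\hat U-A\delta/H\|_\infty\lesssim\sqrt{(J+\eta)/n}. \tag{11}$$
In particular $J\le2\hat J+4\eta$. If no update is made, it follows that
$$H^2I(f_{2H})\le3n^\varepsilon r_n^2. \tag{12}$$

If an update is made, then $J\le3\hat J$, and (11) gives $\|\tilde\beta+H\hat U/\hat J-\beta\|_\infty\lesssim H(n\hat J)^{-1/2}$. After keeping the $s$ largest entries, the Euclidean error is at most $\sqrt{5s}$ times this sup norm. The new $D$ is therefore valid, and
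$$D\le H/2,\qquad nD^2I(f_{2H})\le3sn^{\varepsilon/2}. \tag{13}$$

*Termination.* Let $H$ be the last scale used and $h=2H$. By (5), whp $\hat f_n$ is within $\bar r_n$ of its conditional mean $P_{|\delta|}f_h$, where $|\delta|\le D\le H$. If $H<2h_0$, (4) finishes the proof.

Otherwise $D>H/2$, so no update was made at the last scale. Let $\bar H$ be twice the scale of the last update, or $\bar H=1$ if there was none. By (13), or by $I(f_1)\le1$,
$$nh^2I(f_{\bar H})\le48sn^{\varepsilon/2}\le sn^\varepsilon.$$
Summing (3) and (12) over the scales after that update gives
$$\|f_h-f_{\bar H}\|_1\le Cn^{\varepsilon/2}r_n\log n\le\bar r_n.$$
Thus $h$ is $sn^\varepsilon$-blocked. Finally, (3) and (12) give $\|P_{|\delta|}f_h-f_h\|_1\le\bar r_n$. □

**Proof of Theorem 4.** Condition on the first half of the sample. Whp some $b_*\in\mathcal N$ is within $n^{-4}$ of $\beta$, and $\log|\mathcal N|\le Cs\log n$. Put $F=f_{h_0}$, so that $E\hat f_b=P_{|b-\beta|}F$. By (3), replacing $\beta$ with $b_*$ changes this mean by $O(1/n)$.

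Changing one observation changes $\hat f_b$ by $O(1/n)$ in $L_1$. The bounded differences inequality, (5) and a union bound therefore give, whp,
$$\eta:=\max_{b\in(\mathcal N+\mathcal N)/2}\|\hat f_b-P_{|b-b_*|}F\|_1\le Cr_n\sqrt{\log n}.$$
Hence $\Gamma(\hat b)\le\Gamma(b_*)\le2\eta$. Write $t=|\hat b-b_*|$. Use the definition of $\eta$ at $\hat b$, and the criterion $\Gamma(\hat b)$ at $b_*$ and at the midpoint of $b_*$ and $\hat b$. This gives
$$\|\check f_n-P_tF\|_1\le\eta,\qquad \|F-P_t\check f_n\|_1\le3\eta,\qquad \|P_{t/2}(F-\check f_n)\|_1\le3\eta.$$
The last inequality implies $\|P_t(F-\check f_n)\|_1\le3\eta$. Thus $\|\check f_n-F\|_1\le7\eta$. □

**Proof of Corollary 1.** Fit the Lasso on one half and smooth the residuals of the other half with bandwidth $h_0$. By (4) and (5), whp the error is $\lesssim h_0^\alpha+(s/n)^{\alpha/2}$.

Example 2 and the test in the proof of Theorem 2 exclude efficient exponents above $\alpha(1-\gamma)/2$. Exponents above $\alpha/(2\alpha+1)$ are impossible even when $\beta=0$ is known. This is the classical lower bound obtained by adding about $1/h_0$ mean-zero bumps of height $ch_0^\alpha$ to $\varphi$ on $[0,1]$; see the multiple-hypothesis method in Tsybakov (2009, Chapter 2). These densities lie in $\mathcal F(\alpha,10)$. The unrestricted bound is Theorem 4. □

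**Proof of Corollary 2.** We may assume $\varepsilon\le\min(\gamma,1/4)$. Let $K$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$. Put
$$t=n^{-\varepsilon}\sqrt{s/n},\qquad K_t=t^{-1}K(\cdot/t),\qquad \psi_0=\mu\varphi_{n^{-C}}/\varphi,\qquad \psi=\psi_0-\psi_0*K_t.$$
Since $\|\psi_0\|_1\le3\mu$, we have $\psi\ge-O(\mu/t)\ge-O\{(sn)^{-1/4}\}$. The Fourier transform of $\psi$ vanishes on $[-1/t,1/t]$, so $\psi*\varphi_h$ is uniformly negligible for $h=t\log n$. Theorem 1 applies with $g=\varphi$.

Furthermore, $f\ge\varphi/2$ and $\varphi(1+\psi)-f=\varphi\cdot(\mu-\psi_0*K_t)$. It follows that $\chi^2(g^\sharp,f)=O(\mu^2/t+n^{-4})=o(1/n)$. Thus $d_{\rm TV}(Q_{g^\sharp},Q_f)\to0$, which proves the first assertion.

For the second, apply the first to $2n$ observations. Compute $\hat\beta$ on one half, and accept if some residual in the other half is at most $n^{-3/2}$ in absolute value. Under normal errors the acceptance probability is $O(n^{-1/2})$. Under $f$ it is at least $Q_f(|\hat\beta-\beta|\le n^{-2})-o(1)$. □
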